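\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{remark}{{\it Remark}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}[1]{\mathbf{#1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Discrete Calculus of Variations and Symmetric Multistep Methods. Persistence of Pseudo-Periodic Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which convergent discrete Euler-Lagrange equations for Newtonian systems, and more generally which convergent symmetric linear multistep methods, inherit the non-resonant pseudo-periodic solutions of the continuous problem. The criterion is algebraic: each double root of the characteristic polynomial must have growth parameter $1$. Under this condition we prove a KAM theorem, valid for every small step and for all time. It covers Cresson's scale derivative and the Quinlan-Tremaine methods. When the condition fails, we construct a scalar quadratic lagrangian whose classical solutions are all pseudo-periodic, while for every small step each discrete solution becomes exponentially large. The obstruction is the Anderson localization of a parasitic mode.
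\end{abstract}

\section{Introduction}

An action may be discretized, without discretizing time, by substituting for the velocity in the lagrangian $\mathcal{L}$ a scale derivative
\begin{equation}
\Box_\eps\bd{x}(t)=\frac1\eps\sum_{j=-N}^N\gamma_j\bd{x}(t+j\eps),
\label{box}
\end{equation}
see \cite{Cre,RS1}. Critical points then obey $\nabla_{\bd{x}}\mathcal{L}+\Box_{-\eps}\nabla_{\dot{\bd{x}}}\mathcal{L}=0$, where $\Box_{-\eps}$ is the transpose of $\Box_\eps$. Following Ryckelynck and Smoch \cite{RS2}, we write C.E.L. and D.E.L. for the classical and the discrete Euler-Lagrange equations. These authors compared the pseudo-periodic (that is, quasi-periodic) solutions of the two equations for stationary quadratic lagrangians, and obtained convergence for the harmonic oscillator and the centered difference. They asked for a general pattern, and for the relation between convergence of schemes and convergence of solutions.

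We answer these questions for pseudo-periodic solutions on the whole time axis, and for the nonlinear lagrangians
\begin{equation}
\mathcal{L}=\tfrac12\dot{\bd{x}}\cdot P\dot{\bd{x}}-V(\omega t,\bd{x}),\qquad \bd{x}\in\R^d,
\label{lag}
\end{equation}
where $P$ is real, constant, symmetric and invertible, and $V$ is stationary or pseudo-periodic in time. With $\bd{f}=-P^{-1}\nabla_{\bd{x}}V$, C.E.L. reads $\ddot{\bd{x}}=\bd{f}(\omega t,\bd{x})$. If $S$ is the shift by $\eps$, then D.E.L. reads
\begin{equation}
\rho(S)\bd{x}=\eps^2\sigma(S)\bd{f}(\omega t,\bd{x}),
\label{del}
\end{equation}
with $\sigma=1$, $\rho(\zeta)=-\Gamma(\zeta)\Gamma(1/\zeta)$ and $\Gamma(\zeta)=\sum\gamma_j\zeta^j$. We allow a general $\sigma$ and keep the name D.E.L., so that (\ref{del}) includes the symmetric multistep methods used in celestial mechanics \cite{LW,QT}.

On bounded intervals, convergence for the initial value problem is decided by Dahlquist's root condition \cite{Hen}. For infinite time, Shang \cite{Sha} proved a KAM theorem for symplectic one-step methods, see also \cite{DSh}. The reduction of a multistep method to a one-step method \cite{Kir} is not available here, since the parasitic roots of a convergent symmetric scheme lie on the unit circle. Quinlan \cite{Qui} showed that these roots produce resonances and instabilities. When they are simple, Hairer and Lubich \cite{HL} proved near-conservation of the energy and of invariant tori, over times which are negative powers of $\eps$; see also \cite{CS,CDR}. Double parasitic roots are known to amplify errors \cite[Chapter XV]{HLW}, but this does not tell whether some discrete solution stays close to a given classical torus. To our knowledge, the existence of exact invariant tori has not been settled in either case.

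Our main theorem says that \emph{a convergent symmetric scheme reproduces all non-resonant pseudo-periodic solutions if and only if}
\begin{equation}
2\sigma(\zeta)=\zeta^2\rho''(\zeta)\quad\mbox{at each double root $\zeta$ of $\rho$.}
\label{root}
\end{equation}
If (\ref{root}) holds and the scheme has order $p$, then for every small $\eps$, and for all nearby frequencies outside an exponentially small set, D.E.L. has an exact pseudo-periodic solution. One of them stays forever within $O(\eps^p)$ of the classical torus. No arithmetic assumption is made on $\eps$ or on the parasitic roots. If (\ref{root}) fails, there is a forced linear oscillator whose solutions are all pseudo-periodic, while every solution of D.E.L. reaches the size $\exp(\eps^{-a})$, for some fixed $a>0$.

Section 2 fixes the definitions. Section 3 solves a class of quasi-periodic recurrences, uniformly in $\eps$. The KAM theorem is deduced in Section 4, and the counterexample is built in Section 5. Section 6 contains the main theorem and its consequence for families of tori. Section 7 treats the usual operators and lists open problems.

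\section{Preliminaries}

We denote by $\mathbb{U}$ the unit circle and set $\T=\R/2\pi\Z$. The letters $C,c$ stand for positive constants independent of $\eps$.

A \emph{scheme of order} $p\geq2$ is a pair $(\rho,\sigma)$ of real Laurent polynomials, invariant under $\zeta\mapsto1/\zeta$ and without common root, such that $\deg\sigma\leq\deg\rho$ and
\begin{equation}
\rho(e^h)=h^2\sigma(e^h)+O(h^{p+2}).
\label{order}
\end{equation}
It is \emph{convergent} if the roots of $\rho$ lie in $\mathbb{U}$ and are at most double. This is Dahlquist's condition for symmetric schemes. The \emph{growth parameter} of a double root $\zeta$ is
\[
\mu(\zeta)=\frac{2\sigma(\zeta)}{\zeta^2\rho''(\zeta)}\neq0.
\]
It is real when $\zeta\in\mathbb{U}$, because $\rho$ and $\sigma$ are real on $\mathbb{U}$. By (\ref{order}), $1$ is a double root and $\mu(1)=1$.

Fix $a\in]0,1]$. For $s>0$, let $\cW_s$ be the Banach algebra of functions on $\T^n$ with
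\[
\|u\|_s=\sum_{k\in\Z^n}|\hat u_k|\exp(s|k|^a)<\infty .
\]
They are analytic if $a=1$ and of Gevrey class if $a<1$. We use the same notation for vectors and matrices. We write $\langle u\rangle=\hat u_0$, $\partial_i=\partial/\partial\phi_i$ and $\partial_\omega=\sum\omega_i\partial_i$. The parts of the Fourier series with $|k|\leq K$ and $|k|>K$ are $[u]_{\leq K}$ and $[u]_{>K}$. On $\T^n$ the shift is $Su(\phi)=u(\phi+\eps\omega)$. A \emph{pseudo-periodic solution} of D.E.L. with frequency $\omega$ is a function $\bd{y}(t)=\bd{Y}(\omega t)$, where $\bd{Y}:\T^n\to\R^d$ is continuous and
\[
\rho(S)\bd{Y}=\eps^2\sigma(S)\bd{f}(\phi,\bd{Y})\quad\mbox{on }\T^n.
\]

The potential $V(\phi,\bd{x})$ is real and depends only on the first $m$ angles, where $0\leq m\leq n$. The stationary case is $m=0$, and D.E.L. is then independent of $\omega$. A pair $(\omega^0,\Omega)$, where $\omega^0\in\R^n$ and $\Omega$ is a square matrix, is \emph{Diophantine} if for some $\tau\geq1$
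\begin{equation}
|i\omega^0\cdot k+b-b'|\geq\tau^{-1}|k|^{-\tau}\quad\mbox{for all }k\in\Z^n\setminus\{0\}\mbox{ and }b,b'\in Sp(\Omega)\cup\{0\}.
\label{dioph}
\end{equation}
Let $\bd{Z}\in\cW_s$ be real and satisfy $\partial_{\omega^0}^2\bd{Z}=\bd{f}(\phi,\bd{Z})$. We always assume that $\xi\mapsto V(\cdot,\bd{Z}+\xi)$ is holomorphic near $0\in\C^d$ with values in $\cW_s$. For analytic data this is automatic when $s$ is small. The solution $\bd{z}(t)=\bd{Z}(\omega^0t)$ of C.E.L. is called \emph{non-resonant} if the following properties hold.
\begin{enumerate}
\item[(N1)] There are a real matrix function $M$, with $M^{\pm1}\in\cW_s$, and a real constant matrix $\Omega$ such that
\[
\partial_{\omega^0}M+M\Omega=\begin{pmatrix}0&I_d\\ \partial_{\bd{x}}\bd{f}(\phi,\bd{Z})&0\end{pmatrix}M .
\]
\item[(N2)] The pair $(\omega^0,\Omega)$ is Diophantine.
\item[(N3)] The functions $\partial_i\bd{Z}$, $m<i\leq n$, form a basis of the smooth solutions on $\T^n$ of the Jacobi equation $\partial_{\omega^0}^2\bd{w}=\partial_{\bd{x}}\bd{f}(\phi,\bd{Z})\bd{w}$.
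\end{enumerate}

The main example is an analytic Kolmogorov torus with Diophantine frequency. Then $m=0$, $n=d$, $\Omega=\left(\begin{smallmatrix}0&\Sigma\\0&0\end{smallmatrix}\right)$, and (N3) is the twist condition $\det\Sigma\neq0$. The definition also allows reducible tori of lower dimension, elliptic or hyperbolic, and forced oscillations.

\section{A Newton method for quasi-periodic recurrences}

We consider here the equation
\begin{equation}
S\bd{v}=\Lambda\bd{v}+\eps\bd{G}(\bd{v},\lambda,\omega),
\label{rec}
\end{equation}
whose unknowns are $\bd{v}:\T^n\to\R^D$ and $\lambda\in\R^{D'}$. The real matrix $\Lambda$ is invertible and diagonalizable over $\C$, and $\pi_0$ is its spectral projector for the eigenvalue $1$. The map $\bd{G}$ may depend on $\eps$. It is holomorphic from a fixed complex neighbourhood of $(0,0,\omega^0)$ to $\cW_s$, bounded uniformly in $\eps$, and real for real arguments. Small elements of $\cW_s$ are substituted for $\bd{v}$ through the Taylor series. We set
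\[
\eta=\eps+|\omega-\omega^0|.
\]

The tools are classical: the modifying terms of Moser \cite{Mos}, the simultaneous correction of a torus and of its Floquet frame \cite{JS,JO}, and the use of determinants for multiple normal frequencies \cite{You}. We give a full proof because we need uniformity in $\eps$.

\begin{proposition}
Let $\Theta$ and $L$ be real matrices such that
\begin{enumerate}
\item[(a)] $\Theta$ commutes with $\Lambda$, and $(\omega^0,\Theta)$ is Diophantine,
\item[(b)] $\|\bd{G}\|_s+\|\partial_{\bd{v}}\bd{G}-\Lambda\Theta\|_s+|\langle\partial_\lambda\bd{G}\rangle-L|\leq C\eta$ at $(\bd{v},\lambda)=(0,0)$,
\item[(c)] the ranges of $\pi_0\Theta$ and $\pi_0L$ span the range of $\pi_0$.
\end{enumerate}
Let $0<s'<s$. There are $r_0,c,C>0$ with the following property. If $0<\eps\leq r\leq r_0$, then for all real $\omega$ with $|\omega-\omega^0|\leq r$, outside a set of measure at most $\exp(-r^{-c})$, equation (\ref{rec}) has a real solution $(\bd{v},\lambda)$. Along this solution we have $(\Lambda+\eps\partial_{\bd{v}}\bd{G})X=(SX)(\Lambda+\eps B)$ for some matrix function $X$ and some constant matrix $B$, and
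\[
\|\bd{v}\|_{s'}+|\lambda|+\|X-I\|_{s'}+|B-\Lambda\Theta|\leq C\eta .
\]
\label{kam}
\end{proposition}

\begin{proof}
\emph{The Newton step.} To a quadruple $(\bd{v},\lambda,X,B)$ we attach $A=\Lambda+\eps B$ and the errors
\[
\bd{E}=\bd{G}+\eps^{-1}(\Lambda\bd{v}-S\bd{v}),\qquad R=\partial_{\bd{v}}\bd{G}\,X+\eps^{-1}\big(\Lambda X-(SX)A\big).
\]
Given $K$, we first look for a trigonometric polynomial $\bd{w}$ and a vector $\lambda'$ with
\begin{equation}
\eps^{-1}(S\bd{w}-A\bd{w})=[\bd{g}]_{\leq K},\qquad \bd{g}=(SX)^{-1}(\bd{E}+\partial_\lambda\bd{G}\,\lambda'),
\label{hom1}
\end{equation}
and we set $\bd{v}_+=\bd{v}+X\bd{w}$, $\lambda_+=\lambda+\lambda'$. Let $\tilde R$ be the second error of $(\bd{v}_+,\lambda_+,X,B)$. We then solve
\begin{equation}
\eps^{-1}\big((SW)A-AW\big)=[(SX)^{-1}\tilde R]_{\leq K}-B',\qquad B'=\langle(SX)^{-1}\tilde R\rangle,
\label{hom2}
\end{equation}
with $\langle W\rangle=0$, and set $X_+=X(I+W)$, $B_+=B+B'$. The new errors are
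\begin{equation}
\begin{array}{l}
\bd{E}_+=R\bd{w}+(SX)[\bd{g}]_{>K}+O\big(\|\bd{w}\|^2+|\lambda'|^2\big),\\[1mm]
R_+=\tilde RW-(SX)(SW)B'+(SX)[(SX)^{-1}\tilde R]_{>K},
\end{array}
\label{newerr}
\end{equation}
where the $O$ term is the Taylor remainder of $\bd{G}$.

Let $\mathrm{Ad}\,A$ be the map $W\mapsto AWA^{-1}$. The modes $k\neq0$ of (\ref{hom1}) and (\ref{hom2}) are found by inverting the matrix
\[
\mathcal{D}_k=\eps^{-1}\big(e^{i\eps\omega\cdot k}-A\oplus\mathrm{Ad}\,A\big)=\eps^{-1}\big(e^{i\eps\omega\cdot k}-\mathcal{U}\big)-\mathcal{B}(\eps,B)
\]
of size $\ell=D+D^2$. Here $\mathcal{U}=\Lambda\oplus\mathrm{Ad}\,\Lambda$ is diagonalizable, and $\mathcal{B}$ is analytic in $(\eps,B)$, including at $\eps=0$. The mode $0$ of (\ref{hom1}) is
\[
\big(\eps^{-1}(I-\Lambda)-B\big)\langle\bd{w}\rangle-\langle(SX)^{-1}\partial_\lambda\bd{G}\rangle\lambda'=\langle(SX)^{-1}\bd{E}\rangle .
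\]
Replace $B$ by $\Lambda\Theta$ and the coefficient of $\lambda'$ by $L$. The left-hand side then has a real right inverse, bounded uniformly in $\eps$: one solves the $\pi_0$ component by (c), and then the other components. A Neumann series extends this right inverse to all nearby coefficients, holomorphically.

\emph{The iteration.} We start from $(\bd{v}_0,\lambda_0,X_0,B_0)=(0,0,I,\Lambda\Theta)$. Let $r_1$ be small and $\eps\leq r_1$. By (b), the sum of the norms of the initial errors is at most $\delta_0=Cr_1$ on the complex ball $|\omega-\omega^0|\leq2r_1$. For $\nu\geq0$ put
\[
\delta_\nu=\delta_0^{(3/2)^\nu},\quad\kappa_\nu=\delta_\nu^{1/(20\ell)},\quad h_\nu=r_1\kappa_\nu^6,\quad s_\nu=s'+2^{-\nu}(s-s'),
\]
and define $K_\nu$ by $(s_\nu-s_{\nu+1})K_\nu^a=\log(1/\delta_\nu)$. Thus $K_\nu^a$ is a fixed multiple of $3^\nu\log(1/\delta_0)$. For each $j$, it follows that $\sup_\nu\kappa_\nu K_\nu^j$ tends to $0$ with $r_1$.

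Let $\Pi_{-1}$ be the real ball $|\omega-\omega^0|\leq r_1$, and let $h_{-1}=r_1$. Let $\Pi_\nu$ be the set of $\omega\in\Pi_{\nu-1}$ such that, for $B=B_\nu(\omega)$,
\begin{equation}
|\mathcal{D}_k^{-1}|\leq\kappa_\nu^{-1}\quad\mbox{for }0<|k|\leq K_\nu .
\label{mel}
\end{equation}
Let $\mathcal{O}_\nu$ be the complex $h_\nu$-neighbourhood of $\Pi_\nu$. We claim that, if $r_1$ is small, the $\nu$-th quadruple is holomorphic on $\mathcal{O}_{\nu-1}$ and that, at each point of this set, $e_\nu=\|\bd{E}_\nu\|_{s_\nu}+\|R_\nu\|_{s_\nu}$ satisfies
\begin{equation}
e_\nu\leq e_0\delta_\nu/\delta_0\leq\delta_\nu .
\label{ind}
\end{equation}
Suppose this holds up to $\nu$. By Cauchy's estimate, $\mathcal{D}_k$ varies by at most $C(K_\nu h_\nu+h_\nu/h_{\nu-1})\leq C\kappa_\nu^2$ within distance $h_\nu$ of a point of $\Pi_\nu$. Hence $|\mathcal{D}_k^{-1}|\leq2/\kappa_\nu$ on $\mathcal{O}_\nu$. The step with $K=K_\nu$ gives, in the norm of index $s_\nu$,
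\[
\|\bd{w}\|+|\lambda'|+\|\tilde R\|+|B'|\leq Ce_\nu\kappa_\nu^{-1},\qquad\|W\|+\|SW\|\leq Ce_\nu\kappa_\nu^{-2}.
\]
The complex shift is harmless because $W$ has degree at most $K_\nu\leq1/h_\nu$. Now (\ref{newerr}) yields $e_{\nu+1}\leq Ce_\nu\delta_\nu\kappa_\nu^{-3}\leq e_\nu\delta_\nu^{1/2}$, which is (\ref{ind}) for $\nu+1$. Summing the corrections, we get at every stage
\begin{equation}
\|\bd{v}_\nu\|+|\lambda_\nu|+\|X_\nu-I\|+\|SX_\nu-I\|+|B_\nu-\Lambda\Theta|\leq Ce_0\kappa_0^{-2}\leq\delta_0^{1/2}.
\label{sum}
\end{equation}
So the constants above do not depend on $\nu$ or $r_1$, and the claim follows.

We now fix $r_1$. On $\bigcap\Pi_\nu$ the quadruples converge to a real solution. Since $e_0\leq C\eta$, the left-hand side of (\ref{sum}) is $O(\eta)$, which is the stated estimate.

\emph{Low modes.} Let $\eps\leq r$, $|\omega-\omega^0|\leq r$ and $\omega\in\Pi_{\nu-1}$. By (\ref{sum}),
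\[
\mathcal{D}_k=\eps^{-1}(I-\mathcal{U})+i\omega^0\cdot k-\mathcal{U}\,(\Theta\oplus[\Theta,\cdot\,])+O(r|k|^2).
\]
The main term preserves the eigenspaces of $\mathcal{U}$. Suppose $0<|k|\leq r^{-c_0}$, with $c_0=1/(\ell\tau+3)$. Its inverse is $O(|k|^{\ell\tau})$ on $\ker(\mathcal{U}-I)$ by (a), and $O(\eps)$ on the other eigenspaces. For small $r$ we obtain $|\mathcal{D}_k^{-1}|\leq C|k|^{\ell\tau}$, with $C$ independent of $r_1$. So these modes never violate (\ref{mel}), provided $r_1$ was chosen small enough.

\emph{High modes.} Let $\chi_j$ be a smooth function on $\R^n$, equal to $1$ on $\Pi_j$, supported within distance $h_j/2$ of $\Pi_j$, and with $C^\ell$ norm $O(h_j^{-\ell})$. The function $B_0+\sum_{j<\nu}\chi_j(B_{j+1}-B_j)$ extends $B_\nu$ from $\Pi_{\nu-1}$ to $\R^n$. Its $C^\ell$ norm is bounded uniformly in $\nu$ and $\eps$, since $\sum\delta_j\kappa_j^{-1}h_j^{-\ell}<\infty$. We use this extension in $\mathcal{D}_k$.

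Let $|k|>r^{-c_0}$, and parametrize a line parallel to $k$ by $t=\omega\cdot k$. The derivatives of $\mathcal{B}$ in $t$, of orders $1$ to $\ell$, are $O(1/|k|)$. We have $|\mathcal{D}_k^{-1}|\leq1$ outside intervals $|t-t_*|\leq C$, where $u=e^{i\eps t_*}$ is an eigenvalue of $\mathcal{U}$. At most $C|k|$ such intervals meet the ball. Take one of them, and let $j$ be the multiplicity of $u$. In an eigenbasis of $\mathcal{U}$, multiply by $\eps$ the rows of $\mathcal{D}_k$ belonging to the other eigenvalues. We obtain a bounded matrix, with determinant
\[
\Delta(t)=c_u\det\big(iu(t-t_*)-\mathcal{B}_{uu}(t)\big)+O(\eps)\quad\mbox{in }C^\ell .
\]
Here $c_u\neq0$ is a constant and $\mathcal{B}_{uu}$ is the diagonal block of size $j$. For small $r$, the derivative $\Delta^{(j)}$ is therefore close to the constant $j!\,c_u(iu)^j$. Recall that if $F^{(j)}\geq1$ on an interval, then $\{|F|\leq\kappa\}$ has measure $O(\kappa^{1/j})$. As $|\mathcal{D}_k^{-1}|\leq C/|\Delta|$, the values of $t$ violating (\ref{mel}) in our interval have measure $O(\kappa_\nu^{1/\ell})$. Length on the line is $dt/|k|$, so Fubini's theorem shows that the mode $k$ removes a set of measure $O(\kappa_\nu^{1/\ell})$.

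The total measure removed from the ball of radius $r$ is at most $C\sum K_\nu^n\kappa_\nu^{1/\ell}$, the sum being over the $\nu$ with $K_\nu>r^{-c_0}$. Since $\log(1/\kappa_\nu)\geq cK_\nu^{a/3}$, this is at most $\exp(-r^{-c})$ for some $c>0$.
\end{proof}

\section{Pseudo-periodic solutions of D.E.L. for nonlinear lagrangians}

In this section each multiple root of $\rho$ is double, with growth parameter $1$.

\subsection{D.E.L. as a first order recurrence}

Let $\zeta_0=1,\zeta_1,\ldots$ be the distinct roots of $\rho$. Our assumption means that
\begin{equation}
\frac{\sigma(\zeta)}{\rho(\zeta)}=\beta+\sum_j\frac{b_j\zeta_j}{\zeta-\zeta_j}+\sum_{\zeta_j\ \mathrm{double}}\frac{\zeta_j^2}{(\zeta-\zeta_j)^2}.
\label{partial}
\end{equation}
To a simple root we attach an unknown $\bd{u}_j=\bd{q}_j\in\C^d$, and to a double root an unknown $\bd{u}_j=(\bd{q}_j,\bd{p}_j)\in\C^{2d}$. Consider the system
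\begin{equation}
\begin{array}{ll}
S\bd{q}_j=\zeta_j(\bd{q}_j+\eps\bd{p}_j+\eps^2b_j\bd{h}),&\quad S\bd{p}_j=\zeta_j(\bd{p}_j+\eps\bd{h}),\\[1mm]
\bd{Y}=\sum_j\bd{q}_j+\eps^2\beta\bd{h},&\quad\bd{h}=\bd{f}(\phi,\bd{Y})+P^{-1}\sum_{i>m}\lambda_i\partial_i\bd{Z},
\end{array}
\label{system}
\end{equation}
where $\bd{p}_j$ and its equation are omitted for simple roots. By (\ref{partial}), each solution satisfies
\begin{equation}
\rho(S)\bd{Y}=\eps^2\sigma(S)\bd{h}.
\label{modified}
\end{equation}
This is D.E.L. when $\lambda=0$. We call $\bd{u}=(\bd{u}_j)$ real when conjugate roots carry conjugate components. In that case $\bd{Y}$ is real.

\subsection{Existence and accuracy}

\begin{theorem}
Suppose that the scheme has order $p$, and that each multiple root of $\rho$ is double with growth parameter $1$. Let $\bd{Z}(\omega^0t)$ be a non-resonant solution of C.E.L., and let $0<s'<s$. There are $r_0,c,C>0$ with the following property. If $0<\eps\leq r\leq r_0$, then for all $\omega$ with $|\omega-\omega^0|\leq r$, outside a set of measure at most $\exp(-r^{-c})$, D.E.L. has a pseudo-periodic solution $\bd{Y}(\omega t)$ such that
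\begin{equation}
\|\bd{Y}-\bd{Z}\|_{s'}\leq C\big(\eps^p+|\omega-\omega^0|\big).
\label{accuracy}
\end{equation}
\label{persist}
\end{theorem}

\begin{proof}
We shall decrease $s$ a finite number of times, keeping it above $s'$.

\emph{Reduction to Proposition \ref{kam}.} Let $\bd{u}^0$ have the component $(\bd{Z},\partial_{\omega^0}\bd{Z})$ at the root $1$, and $0$ at the other roots. For $\bd{u}$ near $\bd{u}^0$ and small $(\lambda,\eps)$, the second line of (\ref{system}) determines $\bd{Y}$ and $\bd{h}$, by the implicit function theorem in $\cW_s$. The system becomes
\[
S\bd{u}=\Lambda\bd{u}+\eps\bd{F}(\phi,\bd{u},\lambda,\eps),
\]
where $\Lambda$ multiplies $\bd{u}_j$ by $\zeta_j$. Let $\bd{F}^0$ and $F^1$ be the values of $\bd{F}$ and $\partial_{\bd{u}}\bd{F}$ at $(\phi,\bd{u}^0,0,0)$. Let $\cM$ and $\Theta$ be block diagonal, with blocks $M$ and $\Omega$ at the double roots, and $I_d$ and $0$ at the simple roots.

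By C.E.L., $\bd{F}^0-\partial_{\omega^0}\bd{u}^0$ has no component at the root $1$. The diagonal block of $F^1$ vanishes at a simple root. At a double root it is $\zeta_j$ times the matrix of the Jacobi system in (N1); this is where $\mu(\zeta_j)=1$ is used. Hence the right-hand side of the second equation below has zero diagonal blocks, and we can solve the algebraic equations
\[
(I-\Lambda)\bd{u}^1=\bd{F}^0-\partial_{\omega^0}\bd{u}^0,\qquad
\cM^1\Lambda-\Lambda\cM^1=F^1\cM-\Lambda(\partial_{\omega^0}\cM+\cM\Theta).
\]
Set $\tilde{\bd{u}}=[\bd{u}^0+\eps\bd{u}^1]_{\leq1/\eps}$ and $\tilde\cM=[\cM+\eps\cM^1]_{\leq1/\eps}$. The truncation makes $S$ bounded for complex $\omega$. Expanding $S$ to first order, we find in $\cW_s$
\[
\begin{array}{l}
\Lambda\tilde{\bd{u}}+\eps\bd{F}(\phi,\tilde{\bd{u}},0,\eps)-S\tilde{\bd{u}}=O(\eps\eta),\\[1mm]
\big(\Lambda+\eps\partial_{\bd{u}}\bd{F}(\phi,\tilde{\bd{u}},0,\eps)\big)\tilde\cM-(S\tilde\cM)\Lambda(I+\eps\Theta)=O(\eps\eta).
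\end{array}
\]
Therefore the substitution $\bd{u}=\tilde{\bd{u}}+\tilde\cM\bd{v}$ gives an equation (\ref{rec}) which satisfies (b). The columns of $\pi_0L$ are $\langle M^{-1}(0,P^{-1}\partial_i\bd{Z})\rangle$, $i>m$. Property (a) follows from (N2).

To check (c), let a real row vector $\bd{l}$ annihilate $\Omega$ and these columns. By (N1), $\bd{l}M^{-1}$ solves the adjoint of the Jacobi system. Since $P\partial_{\bd{x}}\bd{f}$ is symmetric, $\bd{l}M^{-1}$ is the transpose of $(-P\partial_{\omega^0}\bd{w},P\bd{w})$ for some solution $\bd{w}$ of the Jacobi equation. Our assumption says that $\langle\bd{w}\cdot\partial_i\bd{Z}\rangle=0$ for $i>m$. By (N3) we get $\bd{w}=0$, so $\bd{l}=0$.

Proposition \ref{kam} now provides, for the announced frequencies, a real solution of (\ref{system}) with $\|\bd{Y}-\bd{Z}\|_s\leq C\eta$.

\emph{Vanishing of $\lambda$.} Let $\rho_k,\sigma_k$ be the values of $\rho,\sigma$ at $e^{i\eps\omega\cdot k}$. They are even in $k$ and not both zero, and $\rho_k\hat{\bd{Y}}_k=\eps^2\sigma_k\hat{\bd{h}}_k$ by (\ref{modified}). Thus $\hat{\bd{Y}}_k\cdot P\hat{\bd{h}}_{-k}$ is even in $k$, and $\langle\partial_i\bd{Y}\cdot P\bd{h}\rangle=0$. For $i>m$, the function $\partial_i\bd{Y}\cdot P\bd{f}(\phi,\bd{Y})=-\partial_i\big(V(\phi,\bd{Y})\big)$ also has mean zero. Hence
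\[
\sum_{l>m}\lambda_l\langle\partial_i\bd{Y}\cdot\partial_l\bd{Z}\rangle=0\quad\mbox{for }i>m.
\]
The matrix of this system is close to the Gram matrix of the $\partial_i\bd{Z}$, so $\lambda=0$.

\emph{Accuracy.} D.E.L. is invariant under translation of the last $n-m$ angles. After such a translation, of size $O(\eta)$, we may assume that $\bd{w}=\bd{Y}-\bd{Z}$ is orthogonal in $L^2$ to the $\partial_i\bd{Z}$, $i>m$. Let $s''=(s+s')/2$. For $|k|\leq c/\eps$, formula (\ref{order}) gives
\[
\hat{\bd{h}}_k=\big(-(\omega\cdot k)^2+O(\eps^p|k|^{p+2})\big)\hat{\bd{Y}}_k .
\]
The other modes of $\bd{h}$ and $\partial_\omega^2\bd{Y}$ contribute $O(\eps^p)$ in $\cW_{s''}$. Hence
\[
\|\partial_{\omega^0}^2\bd{w}-\partial_{\bd{x}}\bd{f}(\phi,\bd{Z})\bd{w}\|_{s''}\leq C\big(\eps^p+|\omega-\omega^0|+\|\bd{w}\|_{s''}^2\big).
\]
The left-hand side is at least $c\|\bd{w}\|_{s'}$. Indeed, it controls $(\partial_{\omega^0}-\Omega)\xi$, where $\xi=M^{-1}(\bd{w},\partial_{\omega^0}\bd{w})$. By (N2) this controls $\xi$ up to a constant in $\ker\Omega$, and the constant is fixed by (N3) and orthogonality. Finally $\|\bd{w}\|_{s''}^2\leq\|\bd{w}\|_s\|\bd{w}\|_{s'}\leq C\eta\|\bd{w}\|_{s'}$. This term can be absorbed, and (\ref{accuracy}) follows.
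\end{proof}

\begin{remark}\rm
Suppose that $P$ is positive definite and that the parasitic roots are simple and lie in $\mathbb{U}$. Then the parasitic modes are linearly stable along these solutions, so the instabilities of \cite{Qui} do not occur there. Indeed, $b_0=1$ by (\ref{order}). For $j\neq0$ we have $b_j=i\beta_j$ with $\beta_j$ real, and conjugate roots have opposite $\beta_j$. For a complex solution of the linearization of (\ref{system}), the symmetry of $P\partial_{\bd{x}}\bd{f}$ gives $\sum_j\im(\bar{\bd{q}}_j\cdot P\bd{h})=0$. Substitution then shows that the Hermitian form
\[
2\eps\im(\bar{\bd{q}}_0\cdot P\bd{p}_0)-\sum_{j\neq0}\beta_j^{-1}\,\bar{\bd{q}}_j\cdot P\bd{q}_j
\]
is conserved (compare \cite{ES}). The eigenvalues of $\Lambda+\eps B$ near $\zeta_j\neq1$ define, through $\tilde\cM X$, an invariant bundle which is $O(\eta)$-close to the $\bd{q}_j$-space. The form is uniformly definite on this bundle, so the solutions lying in it are bounded for all time.
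\end{remark}

\section{Obstructions to the convergence of pseudo-periodic solutions}

\subsection{The parasitic equation}

We now assume only that $\rho$ has a double root $\zeta=e^{i\theta}$, $0<\theta<2\pi$, whose growth parameter $\mu$ differs from $1$. We take $d=1$, $n=m=2$ and
\begin{equation}
\mathcal{L}=\tfrac12\dot x^2+\tfrac12Q(\omega t)x^2+J(\omega t)x .
\label{quad}
\end{equation}
The homogeneous C.E.L. is $\ddot x=Qx$. A parasitic wave $e^{i\theta t/\eps}\psi(t)$ obeys, to leading order, $\ddot\psi=\mu Q\psi$. We first show that these two equations can be prescribed independently. We then make the first one a rotation, and the second one an almost Mathieu equation with a localized solution. The forcing $J$ will resonate with this solution for every small $\eps$.

\subsection{Prescribing two monodromies}

For $q\in L^1(0,T)$, let $\mathcal{T}(q)$ be the pair of transfer matrices over $[0,T]$, acting on $(u,\dot u)$, of the equations $\ddot u=qu$ and $\ddot u=\mu qu$. The map $\mathcal{T}$ is holomorphic, and Lipschitz on bounded sets. A local embedding theorem for one cocycle in a general linear system is proved in \cite{YZ}. Here we need two large cocycles and a single scalar potential.

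\begin{lemma}
Let $\alpha\in\R$. Let $\mathcal{N}:\T\to SL_2(\R)^2$ be a finite product of exponentials of analytic maps from $\T$ to $\mathfrak{sl}_2(\R)^2$. There are $T>0$ and a real analytic function $Q$ on $\T^2$ such that, with $\omega^0=(2\pi,\alpha)/T$,
\[
\mathcal{T}\big(t\mapsto Q(\omega^0t+(0,y))\big)=\mathcal{N}(y)\quad\mbox{for all }y\in\T.
\]
\label{realize}
\end{lemma}

\begin{proof}
Let $q_0(t)=\delta\cos t$ on $[0,2\pi]$. The transfer matrix of $\ddot u=\nu q_0u$ has trace $2-2\pi^2\nu^2\delta^2+O(\delta^3)$. We fix $\delta\neq0$ so small that both matrices of $g_0=\mathcal{T}(q_0)$ are elliptic. If $u_1,u_2$ are the fundamental solutions for $\nu\in\{1,\mu\}$, the corresponding component of $\mathcal{T}^{-1}d\mathcal{T}$ is
\begin{equation}
dq\mapsto\nu\int\begin{pmatrix}-u_1u_2&-u_2^2\\u_1^2&u_1u_2\end{pmatrix}dq(t)\,dt .
\label{diff}
\end{equation}
For each $\nu$, the three products are independent solutions of $\dddot w=2\nu(2q_0\dot w+\dot q_0w)$. If $d\mathcal{T}(q_0)$ were not onto, some $w\neq0$ would solve this equation for both values of $\nu$. Then $2q_0\dot w+\dot q_0w=0$, so $q_0w^2$ would be constant. This is impossible since $q_0$ has isolated zeros. Thus $\mathcal{T}$ has a real analytic right inverse near $g_0$.

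The powers of $g_0$ are bounded, so $g_0^{-l}$ belongs to the domain of this right inverse for some $l\geq1$. By appending $l$ copies of $q_0$ we get, on a longer interval, a real analytic right inverse near the identity. Now $\mathcal{N}$ is a finite product of analytic loops close to the identity, and we realize these one after the other.

Let $\xi$ range over a small ball in the Banach space of bounded holomorphic $2\pi$-periodic maps from a thin strip to $\mathfrak{sl}_2(\C)^2$. Appending one more block, we obtain $q_\xi(\cdot,y)\in L^1(0,T)$, holomorphic in $(\xi,y)$, with
\[
\mathcal{T}(q_\xi(\cdot,y))=e^{\xi(y)}\mathcal{N}(y).
\]
All these functions lie in a compact subset of $L^1(0,T)$. Extend them to $t\in\R$ by the rule $q_\xi(t+T,y)=q_\xi(t,y+\alpha)$. Let $\tilde q_\xi$ be the convolution of $q_\xi$, in $t$, with a Gaussian density. It is holomorphic in $(t,y)$ and obeys the same rule. As the variance tends to $0$, $\tilde q_\xi$ tends to $q_\xi$ in $L^1(0,T)$, uniformly in $(\xi,y)$ by compactness. So the holomorphic map
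\[
\Xi(\xi)(y)=\log\big(\mathcal{T}(\tilde q_\xi(\cdot,y))\,\mathcal{N}(y)^{-1}\big)
\]
tends uniformly to $\xi(y)$. By Cauchy's estimate, $\xi\mapsto\xi-\Xi(\xi)$ is a contraction of the ball of half radius when the variance is small. Its fixed point is real and satisfies $\Xi(\xi)=0$. We take $Q(\phi)=\tilde q_\xi(T\phi_1/2\pi,\ \phi_2-\alpha\phi_1/2\pi)$.
\end{proof}

\subsection{A localized parasitic mode}

Fix $\alpha$ with $\alpha/2\pi$ Diophantine, and let $R_y$ be the rotation of angle $y$. We use the theorem of Dinaburg and Sinai \cite{DS} in its discrete form, see \cite{BLT,Eli,Had}. \emph{For every small $g\neq0$, there are real numbers $E,y_0$ and an analytic map $\mathcal{C}:\T\to SL_2(\R)$ such that}
\begin{equation}
\begin{pmatrix}E-2g\cos x&-1\\1&0\end{pmatrix}=\mathcal{C}(x+\alpha)R_{y_0}\mathcal{C}(x)^{-1},
\label{dinsin}
\end{equation}
\emph{and $|e^{i(2y_0+j\alpha)}-1|\geq c(1+|j|)^{-C}$ for all $j\in\Z$.}

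We fix such data. We also fix $\vartheta\neq0$ so that $(2\pi,\alpha)$ and $\left(\begin{smallmatrix}0&-\vartheta\\ \vartheta&0\end{smallmatrix}\right)$ form a Diophantine pair; almost every $\vartheta$ will do. Let $Q,T,\omega^0$ be given by Lemma \ref{realize} for
\begin{equation}
\mathcal{N}(y)=\left(R_\vartheta,\ \begin{pmatrix}(E-2\cos y)/g&-1\\1&0\end{pmatrix}\right).
\label{model}
\end{equation}
The lemma applies, since the second matrix is a unipotent matrix times $R_{\pi/2}$. We set
\[
\cH\psi=\ddot\psi-\mu Q(\omega^0t+(0,y_0))\psi,\qquad Q'(t)=\partial_2Q(\omega^0t+(0,y_0)).
\]
Let $\cX_s$ be the space of holomorphic functions on $|\im t|<s$ for which the norm $|\psi|_s=\sup e^{s|\re t|}|\psi(t)|$ is finite.

\begin{lemma}
There are $s_0,C_1>0$ and a real solution $\psi_0\in\cX_{3s_0}$ of $\cH\psi_0=0$ such that
\begin{enumerate}
\item[(a)] $U_0(x)=\sum_j\psi_0(jT)e^{ijx}$ has no real zero,
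\item[(b)] $\int_\R Q'\psi_0^2\neq0$,
\item[(c)] if $s_0\leq s-\delta<s\leq2s_0$ and $h\in\cX_s$, then $\cH\chi-\mu bQ'\psi_0=h$ has a solution $(\chi,b)\in\cX_{s-\delta}\times\C$ with $|\chi|_{s-\delta}+|b|\leq C\delta^{-C_1}|h|_s$.
\end{enumerate}
\label{local}
\end{lemma}

\begin{proof}
We use Aubry duality \cite{AA}. Take $s_0$ small compared with the widths of analyticity of $Q$ and $\mathcal{C}$. By (\ref{model}) and variation of constants, $\cH\chi=h$ is equivalent to a recurrence
\[
g(u_{j+1}+u_{j-1})+\big(2\cos(y_0+j\alpha)-E\big)u_j=h_j
\]
for $u_j=\chi(jT)$. Here $h_j$ is linear in $h$. Both $h_j$ and $\dot\chi(jT)-u_{j-1}$ are $O(|h|_se^{-sT|j|})$. Set $U(x)=\sum u_je^{ijx}$ and $\bd{U}(x)=(U(x),e^{-iy_0}U(x-\alpha))$. The recurrence becomes
\[
e^{iy_0}\bd{U}(x+\alpha)=\begin{pmatrix}E-2g\cos x&-1\\1&0\end{pmatrix}\bd{U}(x)+\begin{pmatrix}\sum h_je^{ijx}\\0\end{pmatrix}.
\]
Write $\bd{U}=\mathcal{C}(w_+\bd{e}+w_-\bar{\bd{e}})$ with $\bd{e}=(1,-i)$. By (\ref{dinsin}) the system splits into
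\begin{equation}
e^{iy_0}w_\pm(x+\alpha)-e^{\pm iy_0}w_\pm(x)=f_\pm(x),
\label{split}
\end{equation}
where $f_\pm$ is linear in $h$ and holomorphic for $|\im x|<sT$.

For $h=0$ we take $w_-=0$ and $w_+$ a nonzero constant. This gives an exponentially decaying solution $\psi_0$. Decaying solutions have zero Wronskian, so we can choose the constant to make $\psi_0$ real. Since $\mathcal{C}(x)\in SL_2(\R)$, the components of $\bd{U}$ satisfy $\im(\bd{U}_1\bar{\bd{U}}_2)=|w_+|^2$ on the real line. This proves (a). By Parseval's formula it also gives
\[
\sum_j\sin(y_0+j\alpha)\psi_0(jT)^2=|w_+|^2 .
\]
Differentiating (\ref{model}) in $y$ and using (\ref{diff}), we get
\[
\mu\int_{jT}^{(j+1)T}Q'\psi_0^2=-\frac2g\sin(y_0+j\alpha)\psi_0(jT)^2 .
\]
Summation over $j$ proves (b).

For general $h$, solve (\ref{split}) by Fourier series. All divisors have polynomial lower bounds, except for the mean of $w_+$. So there is a solution as soon as $\langle f_+\rangle=0$, and it satisfies $|u_j|\leq C\delta^{-C_1}|h|_se^{-(s-\delta)T|j|}$. Integrating the differential equation from the points $jT$, we obtain $|\chi|_{s-\delta}\leq C\delta^{-C_1}|h|_s$. Solvability forces $\int h\psi_0=0$. The kernel of the linear form $h\mapsto\langle f_+\rangle$ is thus contained in the hyperplane $\int h\psi_0=0$, and so is equal to it. By (b) we can choose $b=O(|h|_s)$ so that $h+\mu bQ'\psi_0$ lies in this hyperplane. This proves (c).
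\end{proof}

We now show that $\psi_0$ survives the discretization up to an exponentially small error, provided that the phase $y$ is adjusted. For real $\omega$ and complex $y$ near $y_0$, put
\[
Q_y(t)=Q(\omega t+(0,y)),\qquad\cH_y\psi=\frac{\mu}{\sigma(\zeta)}\Big(\eps^{-2}\rho(\zeta S)\psi-Q_y\,\sigma(\zeta S)\psi\Big).
\]

\begin{lemma}
There is $a\in]0,1[$ such that, for all small $\eps$ and all $\omega$ with $|\omega-\omega^0|\leq\eps$, one can find $y\in\R$ and $\psi\in\cX_{s_0}$ with
\[
|\psi-\psi_0|_{s_0}\leq\sqrt\eps,\qquad|\cH_y\psi|_{s_0}\leq\exp(-\eps^{-2a}).
\]
\label{quasi}
\end{lemma}

\begin{proof}
We use Taylor's formula in $\eps$, Cauchy's estimates, and the bound $|t|e^{-\delta|t|}\leq1/\delta$ for the change of frequency. As $\zeta$ is a double root with growth parameter $\mu$, they give
\begin{equation}
|(\cH_y-\cH)\psi|_{s-\delta}+|(\partial_y\cH_y+\mu Q')\psi|_{s-\delta}\leq C\delta^{-3}(\eps+|y-y_0|)|\psi|_s .
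\label{pert}
\end{equation}
Starting from $(\psi_0,y_0)$, set $e_l=\cH_{y_l}\psi_l$. Solve $\cH\chi-\mu bQ'\psi_0=-e_l$ by Lemma \ref{local}, and let $\psi_{l+1}=\psi_l+\chi$, $y_{l+1}=y_l+b$. Then $|e_0|_{2s_0}\leq C\eps$ and
\[
e_{l+1}=(\cH_{y_{l+1}}-\cH)\chi+(\cH_{y_{l+1}}-\cH_{y_l}+\mu bQ')\psi_l-\mu bQ'(\psi_l-\psi_0).
\]
Take $\delta=\eps^{c_1}$ with $c_1=1/(4C_1+12)$, and $s=2s_0-2l\delta$. As long as the iterates stay within $\sqrt\eps$ of $(\psi_0,y_0)$, (\ref{pert}) yields
\[
|e_{l+1}|_{s-2\delta}\leq C\delta^{-C_1-3}\sqrt\eps\,|e_l|_s\leq\tfrac12|e_l|_s .
\]
The corrections then sum to at most $C\delta^{-C_1}\eps\leq\sqrt\eps$, so this condition is preserved. After $\lfloor s_0/2\delta\rfloor$ steps we obtain $(\psi,y)$ with $|\cH_y\psi|_{s_0}\leq\exp(-c\eps^{-c_1})$.

It remains to make $y$ real. The operators $\rho(\zeta S)$ and $\sigma(\zeta S)$ commute and are self-adjoint on $L^2(\R)$. Let $\tilde\psi=\sigma(\zeta S)\psi$ and $F(y')=\int Q_{y'}|\tilde\psi|^2$. Taking the scalar product of $\cH_y\psi$ with $\tilde\psi$, we find $|\im F(y)|\leq C|\cH_y\psi|_{s_0}$. The function $F$ is holomorphic, and real on $\R$. Near $y_0$ its derivative is close to $\sigma(\zeta)^2\int Q'\psi_0^2\neq0$. Hence $|\im y|\leq C|\cH_y\psi|_{s_0}$. We may therefore replace $y$ by $\re y$, and the lemma holds with $a=c_1/3$.
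\end{proof}

\subsection{Divergence of all discrete solutions}

With this value of $a$, we complete the definition of (\ref{quad}) by setting
\[
J(\phi)=\sum_{l\in\Z}\exp(-|l|^a)e^{il\phi_1}.
\]

\begin{theorem}
Suppose that $\rho$ has a double root in $\mathbb{U}$ whose growth parameter is not $1$, and let $\mathcal{L}$ be the lagrangian (\ref{quad}) constructed above. For $\omega=\omega^0$, all solutions of C.E.L. are pseudo-periodic, and one of them is non-resonant with frequency $\omega^0$. However, for all small $\eps$ and all $\omega$ with $|\omega-\omega^0|\leq\eps$, every pseudo-periodic solution $Y(\omega t)$ of D.E.L. satisfies
\begin{equation}
\sup|Y|\geq\exp(\eps^{-a}).
\label{large}
\end{equation}
If $\omega_2/\omega_1$ is irrational, in particular if $\omega=\omega^0$, the same bound holds for the essential supremum of every measurable solution of D.E.L. on $\R$.
\label{diverge}
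\end{theorem}

\begin{proof}
Let $\Phi(t,y)$ be the fundamental matrix of $\ddot x=Q(\omega^0t+(0,y))x$, and let $\Omega=T^{-1}\left(\begin{smallmatrix}0&-\vartheta\\ \vartheta&0\end{smallmatrix}\right)$. By (\ref{model}), $\Phi(t+T,y)=\Phi(t,y+\alpha)e^{T\Omega}$. So the formula $M(\omega^0t+(0,y))=\Phi(t,y)e^{-t\Omega}$ defines an analytic function on $\T^2$ which satisfies (N1). Property (N2) is the choice of $\vartheta$, and (N3) holds because $\Omega$ is invertible. Since $J\in\cW_s$ for all $s<1$, the equation $(\partial_{\omega^0}-\Omega)\xi=M^{-1}(0,J)$ has a solution in $\cW_{1/2}$. The first component $Z$ of $M\xi$ gives the non-resonant solution. The other solutions differ from it by the first component of $M(\omega^0t)e^{t\Omega}\xi_0$, so they are pseudo-periodic.

Take $\psi,y$ from Lemma \ref{quasi}, and let $\tilde\psi=\sigma(\zeta S)\psi$. Let $x\in L^\infty(\R)$ solve
\begin{equation}
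\rho(S)x=\eps^2\sigma(S)\big(Q_yx+J(\omega t)\big).
\label{phase}
\end{equation}
We multiply by $e^{i\theta t/\eps}\psi(t)$ and integrate. Since $\rho(S)$ and $\sigma(S)$ are their own transposes, we get
\begin{equation}
\frac{\sigma(\zeta)}{\mu}\int x\,e^{i\theta t/\eps}\,\cH_y\psi\,dt=\int J(\omega t)e^{i\theta t/\eps}\tilde\psi\,dt=:\mathcal{I}.
\label{pair}
\end{equation}
The left-hand side is at most $C\|x\|_\infty\exp(-\eps^{-2a})$ in modulus.

To bound $\mathcal{I}$ from below, set $\mathcal{F}\psi(\xi)=\int e^{i\xi t}\psi\,dt$. Write $\theta/\eps=l\omega_1+\xi$ with $l\in\mathbb{N}$ and $0\leq\xi<\omega_1$. Then
\[
\exp(l^a)\,\mathcal{I}=\sum_{j\in\Z}\exp(l^a-|l-j|^a)\,\mathcal{F}\tilde\psi(\xi+j\omega_1).
\]
The first factor is at most $\exp(|j|^a)$. For fixed $j$ it tends to $1$ as $\eps\to0$, because $a<1$. Moreover $\tilde\psi$ tends to $\sigma(\zeta)\psi_0$ in $\cX_{s_0}$, so the second factor is $O(e^{-c|j|})$. By dominated convergence and Poisson's formula,
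\[
\exp(l^a)\,\mathcal{I}=\sigma(\zeta)\sum_j\mathcal{F}\psi_0(\xi+2\pi j/T)+o(1)=\sigma(\zeta)TU_0(T\xi)+o(1),
\]
uniformly in $\xi$ and $\omega$. As $U_0$ has no real zero, $|\mathcal{I}|\geq\exp(-C\eps^{-a})$. Comparing with (\ref{pair}), we obtain $\|x\|_\infty\geq\exp(\eps^{-a})$ for small $\eps$.

For (\ref{large}), take $x(t)=Y(\omega t+(0,y))$. For the last assertion, let $x$ be an essentially bounded solution of D.E.L. Its translate by $2\pi j/\omega_1$ solves (\ref{phase}) with $2\pi j\omega_2/\omega_1$ in place of $y$. These phases are dense in $\T$. Since $\cH_y\psi$ is continuous in $y$ and $\mathcal{I}$ does not involve $y$, the same bound follows.
\end{proof}

\begin{remark}\rm
If $2\pi,\eps\omega_1,\eps\omega_2$ are rationally independent, the bound holds for every numerical trajectory $(x(j\eps))_{j\geq0}$, whatever the starting values. Indeed, limits of translates of a bounded trajectory solve (\ref{phase}), with the same bound, on each grid $t+\eps\Z$. One derives (\ref{pair}) as a sum on each grid, takes absolute values, and integrates over $t\in[0,\eps]$.
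\end{remark}

\section{Convergence of schemes and convergence of solutions}

The two previous sections combine into our main result.

\begin{theorem}
For a convergent scheme of order $p$, the following properties are equivalent.
\begin{enumerate}
\item[(a)] Each double root of $\rho$ has growth parameter $1$.
\item[(b)] For every lagrangian (\ref{lag}) and every non-resonant solution $\bd{Z}(\omega^0t)$ of C.E.L., there is $c>0$ such that, for all small $\eps$, D.E.L. has a pseudo-periodic solution $\bd{y}_\eps(t)=\bd{Y}_\eps(\omega^\eps t)$ with
\[
\sup|\bd{Y}_\eps-\bd{Z}|=O(\eps^p),\qquad|\omega^\eps-\omega^0|\leq\exp(-\eps^{-c}).
\]
\item[(c)] For every scalar quadratic lagrangian (\ref{quad}) having a non-resonant solution with frequency $\omega^0$, there is a sequence $\eps\to0$ along which D.E.L. has pseudo-periodic solutions $Y_\eps(\omega^\eps t)$ with $\sup|Y_\eps|$ bounded and $|\omega^\eps-\omega^0|\leq\eps$.
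\end{enumerate}
\label{main}
\end{theorem}

\begin{proof}
Assume (a), and apply Theorem \ref{persist} with $r=\eps$. The exceptional set cannot fill the ball of radius $C\exp(-\eps^{-c}/n)$ about $\omega^0$. This gives (b), with a smaller $c$. Clearly (b) implies (c). If (a) fails, Theorem \ref{diverge} contradicts (c).
\end{proof}

In (b), $\bd{y}_\eps$ stays within $O(\eps^p)$ of the classical torus forever, and $\bd{y}_\eps(t)-\bd{z}(t)=O(\eps^p)$ for $|t|\leq\eps^p\exp(\eps^{-c})$. For most tori of a family the frequency need not be changed at all, and this last estimate holds for all time.

\begin{corollary}
Let a convergent scheme of order $p$ satisfy (\ref{root}), and let $V$ be stationary and analytic. Let $\bd{Z}_\omega(\omega t)$ be non-resonant solutions of C.E.L., indexed by $\omega$ in a compact set $\mathcal{K}\subset\R^n$, with a common $\tau$ in (\ref{dioph}). Suppose that $\bd{Z}_\omega$ is Lipschitz in $\omega$ and that $M_\omega,\Omega_\omega$ are continuous, in a fixed analytic norm. Then there are $C,c>0$ such that, for all small $\eps$ and all $\omega\in\mathcal{K}$ outside a set of measure $\exp(-\eps^{-c})$, D.E.L. has a pseudo-periodic solution with
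\begin{equation}
\sup_{t\in\R}|\bd{y}_\eps(t)-\bd{Z}_\omega(\omega t)|\leq C\eps^p .
\label{alltime}
\end{equation}
Moreover, for almost every $\omega\in\mathcal{K}$ and all small $h$, such a solution exists for every $\eps\in]0,h]$ outside a set of measure $\exp(-h^{-c/2})$.
\end{corollary}

\begin{proof}
The constants of Theorem \ref{persist} depend only on $\tau$, on bounds for the data, and on the norms of the inverses supplied by (N3). By compactness they are uniform on $\mathcal{K}$. Cover $\mathcal{K}$ by $O(\eps^{-np})$ balls of radius $\eps^p$ centered in $\mathcal{K}$, and apply the theorem at each center with $r=\eps$. Outside a set of measure $\exp(-\eps^{-c})$, for a smaller $c$, we get a solution with $\|\bd{Y}-\bd{Z}_\omega\|_{s'}\leq C\eps^p$. This implies (\ref{alltime}).

The pairs $(\eps,\omega)$ for which a solution with this bound exists form a relatively closed set, since the balls of $\cW_{s'}$ are compact for uniform convergence. Let $m_h(\omega)$ be the measure of the remaining $\eps\leq h$. By Fubini's theorem, $\int_{\mathcal{K}}m_h\leq\exp(-h^{-c})$. Hence $\sum_j\exp(j^c/2)\,m_{1/j}(\omega)$ is finite almost everywhere, which proves the last assertion.
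\end{proof}

\begin{remark}\rm
The corollary applies to the Diophantine tori of a nondegenerate integrable system, and to the Cantor families of tori of its perturbations \cite{Pos}. It is the counterpart of Shang's theorem \cite{Sha} for symmetric multistep methods.
\end{remark}

\begin{remark}\rm
An exceptional set cannot be avoided in Theorem \ref{persist}. For $\ddot x=x+J(\omega t)$, D.E.L. has no pseudo-periodic solution if $\hat J_k\neq0$ and $e^{i\eps\omega\cdot k}$ is a root of $\rho-\eps^2\sigma$. Suppose that no $\hat J_k$ vanishes and that $\rho$ has a simple root in $\mathbb{U}$. Then, for each small $\eps$, this happens for a dense set of $\omega$.
\end{remark}

\section{Examples}

Consider first the three-term operators $\Box_\eps^{[r,s]}$ of \cite{RS1,RS2}, for which $\Gamma(\zeta)=(\zeta-1)(r+s/\zeta)$ and $r+s=1$. The oscillatory ones are those with $s=\bar r$, see \cite[Section 5]{RS1}. If $r\neq\frac12$, the parasitic roots $-s/r$ and $-r/s$ are simple. This includes Cresson's operator $r=(1-i)/2$. If $r=\frac12$, then $-1$ is a double root and $\mu(-1)=1$. Thus all these operators satisfy (\ref{root}). So do the methods of Quinlan and Tremaine of orders $8$, $10$ and $12$, whose parasitic roots are simple \cite[Table 2]{Qui}.

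Obstructions appear with five terms. If the $\gamma_j$ are real and $\zeta\in\mathbb{U}$ is a simple root of $\Gamma$, then $\zeta$ is a double root of $\rho$ and $\mu(\zeta)=|\Gamma'(\zeta)|^{-2}$. The consistent antisymmetric five-term operators are given by
\[
\Gamma(e^{i\theta})=i\sin\theta\,(1-b+b\cos\theta),\qquad b\in\R,
\]
and $\mu(-1)=(1-2b)^{-2}$ for $b\neq\frac12$. For $b>\frac12$, $\Gamma$ has four simple roots in $\mathbb{U}$. The scheme is then convergent, and all its trajectories for the harmonic oscillator are pseudo-periodic when $\eps$ is small. Nevertheless Theorem \ref{diverge} applies unless $b=1$. It also applies to $b=-\frac13$, which is the centered difference of order four, with $\mu(-1)=9/25$.

Three problems remain open. First, the lagrangian of Theorem \ref{diverge} depends on time, and its forcing is only of Gevrey class. We do not know whether (\ref{root}) is necessary for stationary analytic lagrangians alone. Second, in the presence of parasitic roots the tori of Theorem \ref{persist} have less than half the dimension of the discrete phase space, and they require special starting values. One may ask whether a set of starting values of positive measure gives pseudo-periodic solutions. Third, for a variable mass matrix or a magnetic field, even simple roots may lead to parasitic equations which are far from constant. The right condition on $\Box_\eps$ for such lagrangians has yet to be found.

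\end{document}
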